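\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\pre}[1]{{}^\bullet #1}
\newcommand{\post}[1]{#1^\bullet}
\newcommand{\past}[1]{{\downarrow}#1}
\newcommand{\team}{\langle\langle A\rangle\rangle}
\newcommand{\env}{\mathrm{env}}
\newcommand{\out}{\mathit{out}}
\DeclareMathOperator{\unf}{\textsc{unf}}

\title{Memoryless Games on Petri Nets and Next-Free ATL:
A Short Proof of the Reduction to Game Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Adobbati, Bernardinello and Pomello introduced a game between a team of
users and an environment on the unfolding of a contact-free distributed
net system, and reduced it to a game structure with fairness constraints.
Their main theorem says that the two models satisfy the same ATL formulas,
provided that strategies are memoryless, the next operator is absent, and
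every quantifier names all the users. We give a short proof of this
theorem, for arbitrarily nested formulas and at every cut.
We take the notion of winning from their satisfaction clauses, and judge
fairness on the moves actually played. Their wording also admits other
readings, for which we give counterexamples.
\end{abstract}

\section{Introduction}
In the game of Adobbati, Bernardinello and Pomello~\cite{ABP21}, the
transitions of a contact-free distributed net system $\Sigma$ are divided
among some \emph{users} and an \emph{environment}. A play is a run of the
unfolding, recorded by a sequence of cuts, and the common goal of the users
is a formula of Alternating-time Temporal Logic (ATL)~\cite{AHK02}.
The main theorem of~\cite{ABP21} replaces the unfolding by a finite game
structure $G_\Sigma$. If the goal has no \emph{next} operator and all its
quantifiers name the whole team, then the users have memoryless winning
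strategies in one model exactly when they have them in the other.

The original proof forms all the linearizations of a play. It pads them to
make them fair, treating finite and infinite plays separately, transfers
each temporal operator in each direction, and pads again to respect the
strategies. This takes two propositions and two lemmas, followed by a
separate argument for each implication.

We replace this by two observations. First, the fairness constraints that
express progress are disabled by being taken, so that both models forbid
the same thing, namely certain transitions staying enabled forever.
Second, it is enough to find \emph{one} fair computation through
\emph{one} given cut of a play, and a round-robin scheduler provides it.
Finite and infinite plays are handled together, and nothing has to be
repaired afterwards. From the literature we use only the basic
correspondence between cuts, configurations and markings.

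The statement needs some care, because~\cite{ABP21} describes winning in two
inequivalent ways. We prove the theorem for its satisfaction relation, which
is the form announced in its abstract. Like the original proof, we count a
player as scheduled only when the scheduler really selects that player.
For the second description of winning we obtain one implication, and show
that the other is false.

Sections~\ref{s:nets}, \ref{s:game} and~\ref{s:atl} collect the definitions
of nets, plays and formulas. In Sect.~\ref{s:const} we recall $G_\Sigma$.
The proof takes up Sect.~\ref{s:plays}, which relates plays to
computations, and Sect.~\ref{s:main}, which derives the theorem.
Section~\ref{s:last} discusses earlier work and gives the counterexamples
to the other readings.

\section{Petri nets}\label{s:nets}
Let $(P,T,F)$ be a finite net, in which every transition $t$ has a non-empty
set $\pre{t}$ of input places and a non-empty set $\post{t}$ of output
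places. A \emph{marking} $q\subseteq P$ \emph{enables} $t$ if
$\pre{t}\subseteq q$ and $\post{t}\cap q=\emptyset$. Firing $t$ then gives
$(q\setminus\pre{t})\cup\post{t}$. A \emph{deadlock} is a marking that
enables nothing. We write $Q$ for the set of markings reachable from an
initial marking $q_0$. We assume \emph{contact-freeness}: a marking $q\in Q$
enables $t$ as soon as $\pre{t}\subseteq q$.

\begin{definition}
Let $A$ be a finite set of \emph{users}. The \emph{agents} are the users and
the environment $\env$. The system $\Sigma=(P,T,F,q_0,\alpha)$ is
\emph{distributed} if the ownership map $\alpha:P\cup T\to A\cup\{\env\}$
satisfies $\alpha(p)=\alpha(t)$ whenever $p\in\pre{t}$.
\end{definition}
We fix such a system. The definitions immediately give two facts.
\begin{description}
\item[(N1)] Just after $t$ fires, no place of $\pre{t}$ is marked. So the
marking has changed, and every transition sharing an input place with $t$,
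including $t$, is disabled.
\item[(N2)] Transitions that share an input place have the same owner.
\end{description}

The \emph{unfolding} $\unf(\Sigma)$ is an acyclic net of \emph{conditions}
and \emph{events}, labelled by a map $\mu$ with places and transitions.
Two distinct conditions are \emph{concurrent} if neither precedes the other
and no two events in their joint past share a precondition. The unfolding is
generated from one initial condition for each place of $q_0$. For every $t$
and every set of pairwise concurrent conditions labelled bijectively by
$\pre{t}$, one adds an event labelled $t$, which consumes this set and
produces a fresh copy of $\post{t}$. An event belongs to the owner of its
label.

A \emph{configuration} is a set of events, closed under predecessors, no two
of which share a precondition. Together with the initial conditions and the
conditions it produces, it forms a \emph{run}. A \emph{cut} (B-cut
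in~\cite{ABP21}) is a maximal set of pairwise concurrent conditions.
We put $\gamma\le\gamma'$ if each condition of $\gamma$ equals or precedes
one of $\gamma'$, and each condition of $\gamma'$ equals or follows one of
$\gamma$. The set of events preceding some condition of $\gamma$ is
$\past\gamma$. A cut $\gamma$ \emph{enables} $e$ if
$\pre{e}\subseteq\gamma$, and then
$\gamma+e=(\gamma\setminus\pre{e})\cup\post{e}$.
The following facts are standard~\cite{E91,ERV02,NPW81}.
\begin{description}
\item[(U1)] The map $\gamma\mapsto\past\gamma$ is an order isomorphism from
the cuts onto the finite configurations, ordered by inclusion. The cut
$\gamma$ consists of the conditions that are initial or produced by
$\past\gamma$, and are not consumed by $\past\gamma$.
\item[(U2)] We have $\mu(\gamma)\in Q$, and $\mu$ maps the events enabled at
$\gamma$ bijectively onto the transitions enabled at $\mu(\gamma)$. For such
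an event $e$, the set $\gamma+e$ is a cut with past $\past\gamma\cup\{e\}$,
and firing $\mu(e)$ at $\mu(\gamma)$ gives $\mu(\gamma+e)$.
\end{description}
Hence the order on cuts is well founded, and no cut lies strictly between
$\gamma$ and $\gamma+e$. Moreover, if $\gamma\le\gamma'$, we can walk from
$\gamma$ to $\gamma'$ one event at a time, always firing a minimal event of
$\past\gamma'$ that has not yet occurred.

\section{The game on the unfolding}\label{s:game}
The notions in this section and the next come from~\cite{ABP21}, except for
non-blocking profiles. Let $\delta=(\gamma_0<\gamma_1<\cdots)$ be a finite
or infinite sequence of cuts, and let $\rho(\delta)$ be the run with events
$\bigcup_i\past\gamma_i$. A cut is \emph{compatible} with $\delta$ if it is
a member of $\delta$ or lies between two consecutive members.
An event \emph{extends} a run if adding it, with its postconditions, gives a
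larger run. Equivalently, its preconditions all lie in the run and none is
consumed there.

\begin{definition}
The sequence $\delta$ is a \emph{play} from $\gamma_0$ if
\begin{description}
\item[(P1)] no event of the environment extends $\rho(\delta)$, and
\item[(P2)] when $\rho(\delta)$ is finite, no event of a user extends it.
\end{description}
\end{definition}
In~\cite{ABP21} a play is written as a pair $(\rho,\delta)$, with a third
condition which amounts to $\rho=\rho(\delta)$.

A \emph{memoryless strategy} $f_u$ of a user $u$ assigns to each $q\in Q$ a
set of transitions of $u$ enabled at $q$. If $f_u(q)=\emptyset$, we say that
$u$ \emph{rests} at $q$, and at every cut labelled $q$. A \emph{profile} is
a family $f=(f_u)_{u\in A}$ of memoryless strategies. It is
\emph{deterministic} if every $f_u(q)$ has at most one element.

\begin{definition}
A play $\delta$ is \emph{consistent} with $f$ if, for every user $u$:
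\begin{description}
\item[(C1)] for each event $e$ of $u$ in
$\rho(\delta)\setminus\past\gamma_0$, there is an $i$ with
$\gamma_{i+1}=\gamma_i+e$ and $\mu(e)\in f_u(\mu(\gamma_i))$;
\item[(C2)] for each member $\gamma_i$, either $u$ has an event in
$\rho(\delta)\setminus\past\gamma_i$, or $u$ rests at some compatible cut
$\kappa\ge\gamma_i$.
\end{description}
\end{definition}
Condition (C2) says that $u$ is not \emph{finally postponed}.

A profile is \emph{non-blocking} if, at each $q\in Q$ that is not a deadlock
and enables no transition of the environment, some user does not rest.
One may wish to admit only these profiles, so that the users cannot win by
stopping the game. Our proof covers both options.

\section{The goals of the users}\label{s:atl}
We consider the formulas of the following grammar, where $p\in P$ and $A$ is
always the set of all users:
\[
\phi ::= p \mid \lnot\phi \mid \phi\lor\phi \mid \team\eta,
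\qquad
\eta ::= G\phi \mid U(\phi,\phi).
\]
A cut $\gamma$ satisfies $p$ if $p\in\mu(\gamma)$, and the Boolean
connectives are classical. For a play $\delta$:
\begin{itemize}
\item $\delta\models G\phi$ if all compatible cuts satisfy $\phi$;
\item $\delta\models U(\phi_1,\phi_2)$ if some compatible cut $\kappa$
satisfies $\phi_2$, and all compatible cuts $\kappa'<\kappa$ satisfy
$\phi_1$.
\end{itemize}
A profile \emph{wins $\eta$ from $\gamma$} if all plays from $\gamma$
consistent with it satisfy $\eta$. Finally, $\gamma\models\team\eta$ if some
profile wins $\eta$ from $\gamma$.

These are the satisfaction clauses of~\cite[Sect.~4]{ABP21}, with memoryless
strategies. In describing winning strategies and winning plays, that paper
makes two further demands, which do not occur in the clauses:
\begin{description}
\item[(W1)] at least one consistent play exists;
\item[(W2)] an until goal holds on every \emph{refinement} of a consistent
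play, that is, on every increasing sequence obtained by inserting compatible
cuts.
\end{description}
We return to them in Corollary~\ref{c:readings} and in Sect.~\ref{s:last}.

\section{Reduction to a concurrent game structure}
\subsection{The game structure of a net}\label{s:const}
The turn-based asynchronous game structure $G_\Sigma$
of~\cite[Sect.~5.2]{ABP21} has $Q$ as its set of states, and $p$ holds at
$q$ if $p\in q$. Its players are the agents and a \emph{scheduler}.
At each step the scheduler selects an agent, who either fires one of its
enabled transitions or makes the \emph{idle} move, which leaves the state
unchanged. A user may always idle. The environment may idle only when none
of its transitions is enabled. Moves of unselected agents have no effect,
and we omit them. A \emph{computation} is an infinite sequence of such
steps.

A \emph{fairness constraint} assigns to each state a set of moves of one
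player. It is \emph{enabled} where this set is non-empty, and \emph{taken}
at a step if a move in the set is played at that step. A computation
\emph{respects} the constraint if the constraint is infinitely often taken
or infinitely often not enabled. A computation is \emph{fair} if it respects
all the following constraints.
\begin{description}
\item[(F1)] For each agent $a$: at every state, the scheduler's move
selecting $a$.
\item[(F2)] For each transition $t$ of the environment: at the states
enabling $t$, the enabled transitions of the environment that share an input
place with $t$, including $t$; elsewhere, nothing.
\item[(F3)] For each user $u$ and each state $q$ enabling no transition of
the environment: at $q$, the enabled transitions of $u$; elsewhere, nothing.
\end{description}

A memoryless strategy on $G_\Sigma$ picks one move at each state. Reading
the idle move as $\emptyset$, the users' families of such strategies are
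exactly the deterministic profiles. For such a profile $f$, let $\out(q,f)$
be the set of fair computations from $q$ in which the users move as $f$
prescribes. The profile \emph{wins $\eta$ from $q$} if the state sequence of
every $\lambda\in\out(q,f)$ satisfies $\eta$ in the usual linear-time sense.
We write $q\models\team\eta$ if some deterministic profile does so.

\subsection{Plays and computations}\label{s:plays}
Fix a cut $\gamma$. By (U2), the transitions fired by a computation
$\lambda$ from $\mu(\gamma)$ can be replayed from $\gamma$ in a unique way.
Let $\delta[\lambda]$ be the resulting sequence of cuts. It advances by one
event at a time, and idle steps leave no trace in it.

\begin{lemma}\label{l:progress}
The sequence $\delta[\lambda]$ is a play iff $\lambda$ respects
\textup{(F2)} and \textup{(F3)}.
\end{lemma}
\begin{proof}
Call a transition \emph{pending} if it is enabled from some position of
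$\lambda$ onwards. We show that both sides are equivalent to the following
condition.
\begin{description}
\item[$(*)$] No transition of the environment is pending and, if $\lambda$
has only finitely many firings, no transition at all is pending.
\end{description}
By (N1), a constraint in (F2) or (F3) that is taken is not enabled at the
next state. So it is respected iff it is infinitely often not enabled.
Thus (F2) is the first half of $(*)$. Likewise, (F3) forbids staying forever
in a state that enables a transition of a user and none of the environment.
Given the first half of $(*)$, this is the second half.

By (U1), an event extends $\rho(\delta[\lambda])$ iff it is enabled from some
member of $\delta[\lambda]$ onwards. The label of such an event is pending.
Conversely, let $t$ be enabled from some position onwards. By (N1), no
transition fired from there on shares an input place with $t$, so the event
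labelled $t$ enabled there stays enabled. Hence (P1) and (P2) together also
say $(*)$.
\qed
\end{proof}

\begin{lemma}\label{l:cover}
Let $f$ be a deterministic profile.
\begin{enumerate}
\item[(a)] For each $\lambda\in\out(\mu(\gamma),f)$, the sequence
$\delta[\lambda]$ is a play consistent with $f$.
\item[(b)] Let $\delta$ be a play from $\gamma$ consistent with $f$, and let
$\kappa$ be compatible with $\delta$. For some
$\lambda\in\out(\mu(\gamma),f)$, the sequence $\delta[\lambda]$ contains
$\kappa$ and consists of cuts compatible with $\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) It is a play by Lemma~\ref{l:progress}, and (C1) holds because the users
follow $f$. By (F1) each user is selected infinitely often, and each time it
fires or rests. This gives (C2).

(b) Say that the environment \emph{rests} at a cut that enables none of its
events; it may idle there. Then (C2) holds for the environment too. Indeed,
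if one of its events is enabled at $\gamma_i$, then by (P1) some event of
$\rho(\delta)\setminus\past\gamma_i$ consumes a precondition of it. By (N2)
the consuming event belongs to the environment.

We build $\lambda$ by walking from each member of $\delta$ to the next, one
event at a time, selecting the owner of each event. From $\gamma_i$, such a
walk can be steered through any one compatible cut $\kappa'\ge\gamma_i$.
We proceed in infinitely many stages. Each stage goes from a member of
$\delta$ to a later member, or stays put if it starts at the last one.
The first stage passes through $\kappa$. The other stages serve the agents
in cyclic order. In a stage serving $a$ we use (C2): either we walk far
enough to fire an event of $a$, or we pass through a cut where $a$ rests and
select $a$ for an idle step there.

Every agent is selected infinitely often, so $\lambda$ is a computation
respecting (F1). The sequence $\delta[\lambda]$ contains $\kappa$ and all
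members of $\delta$, and only cuts compatible with $\delta$. It therefore has
the same run as $\delta$, so it is a play, and Lemma~\ref{l:progress} gives
(F2) and (F3). Finally, the users fire as $f$ prescribes by (C1), and they
idle only where they rest.
\qed
\end{proof}

\subsection{Winning strategies in the two models}\label{s:main}
\begin{theorem}\label{t:main}
Let $\Sigma$ be a contact-free distributed net system, and let $\psi$ be an
ATL formula without next operator, all of whose quantifiers name the set of
all users. With the memoryless semantics of Sects.~\ref{s:atl}
and~\ref{s:const}, for every cut $\gamma$,
\[
\gamma\models\psi \text{ on } \unf(\Sigma)
\quad\Longleftrightarrow\quad
\mu(\gamma)\models\psi \text{ on } G_\Sigma .
\]
In particular, for $\psi=\team\eta$, the users have memoryless winning
strategies from the initial cut of $\unf(\Sigma)$ iff they have memoryless
winning strategies from $q_0$ on $G_\Sigma$. The same holds if both models
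admit only non-blocking profiles.
\end{theorem}
\begin{proof}
We use induction on $\psi$, for all cuts at once. Propositions and Boolean
connectives are immediate, so let $\psi=\team\eta$.

Given a profile, keep one transition from each non-empty set $f_u(q)$.
The users rest at the same markings as before. So no new play becomes
consistent, and a non-blocking profile remains non-blocking. It is therefore
enough to show that a deterministic profile $f$ wins $\eta$ from $\gamma$
iff it wins $\eta$ from $\mu(\gamma)$.

Let $\lambda\in\out(\mu(\gamma),f)$. The cuts compatible with
$\delta[\lambda]$ are just its members. Their markings are the states of
$\lambda$, in order, without the repetitions caused by idle steps.
Repetitions affect neither $G$ nor $U$, so the induction hypothesis gives
\begin{equation}\label{eq:same}
\lambda\models\eta \quad\Longleftrightarrow\quad
\delta[\lambda]\models\eta .
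\end{equation}
By Lemma~\ref{l:cover}(a), if $f$ wins from $\gamma$, then it wins from
$\mu(\gamma)$.

Conversely, let $f$ win from $\mu(\gamma)$, and let $\delta$ be a consistent
play from $\gamma$. By Lemma~\ref{l:cover}(b) and~\eqref{eq:same}, each cut
compatible with $\delta$ lies on a chain $\delta[\lambda]$ of such cuts that
satisfies $\eta$. For $\eta=G\phi$ this already gives $\delta\models\eta$.
For $\eta=U(\phi_1,\phi_2)$ it shows that some compatible cut satisfies
$\phi_2$. Let $\kappa$ be a minimal one, and let $\kappa'<\kappa$ be
compatible. By minimality, $\phi_2$ fails on the chain through $\kappa'$ up
to and including $\kappa'$. Since that chain satisfies $\eta$, we get
$\kappa'\models\phi_1$. Hence $\delta\models\eta$.
\qed
\end{proof}

This completes the proof of the reduction. We now record what it gives when
(W1) and (W2) are demanded of the profile that wins $\eta$. As
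in~\cite{ABP21}, the operands of $\eta$ are still evaluated by the
satisfaction clauses.

\begin{corollary}\label{c:readings}
Let $\psi=\team\eta$ be as in Theorem~\ref{t:main}. The implication from
$\unf(\Sigma)$ to $G_\Sigma$ remains true under \textup{(W1)} and
\textup{(W2)}. So does the converse, if only non-blocking profiles are
admitted and \textup{(W2)} is confined to refinements consistent with the
profile.
\end{corollary}
\begin{proof}
Both demands only make winning on the net harder, which proves the first
claim. A consistent refinement is itself a consistent play, so the confined
form of (W2) adds nothing.

It remains to check (W1) for a deterministic non-blocking profile. Select
the agents cyclically, and let the environment fire its least recently fired
enabled transition, giving priority to those never fired. A pending
transition of the environment would eventually be fired, and hence disabled,
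so there is none. As the profile is non-blocking, the computation can stay
forever only in a deadlock. Thus $(*)$ holds, the computation is fair, and
Lemma~\ref{l:cover}(a) gives a consistent play.
\qed
\end{proof}

\section{Related works and conclusions}\label{s:last}
The game, the structure $G_\Sigma$ and the equivalence are due to Adobbati,
Bernardinello and Pomello~\cite{ABP21}, who build on the game structures
of~\cite{AHK02}. We have kept three devices from their proof: replaying a
computation on the unfolding, choosing one transition from each set
$f_u(q)$, and inserting idle steps. Their later paper~\cite{ABP22} treats a
different game, with one partially informed user and linear-time goals, and
again passes through all the linearizations of a play. We know of no other
proof of the theorem.

The general tools are also known. The link between maximal runs and weak
fairness, behind Lemma~\ref{l:progress}, is familiar in net theory;
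see~\cite{GH19} for a survey of such assumptions. Round-robin scheduling is
the usual way to meet finitely many recurring obligations, and the
insensitivity of next-free formulas to repetitions goes back to
Lamport~\cite{L83}. What shortens the proof is the single
condition~$(*)$, together with the use of Lemma~\ref{l:cover}(b) and a
minimal cut in place of the set of all linearizations.

We close with the readings of~\cite{ABP21} under which the equivalence is
false. The proof above does not use these examples. We write $t:X\to Y$ for
a transition with input places $X$ and output places $Y$.

\begin{example}[\textup{(W1)} on the net alone]
A single user owns the only transition, $\{p\}\to\{p'\}$, and $q_0=\{p\}$.
The only play violates $Gp$, so no profile wins under (W1). On $G_\Sigma$
the profile that always rests has no fair computation, and it wins $Gp$.
\end{example}

Side effects of this kind in asynchronous ATL are discussed
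in~\cite{JPS21}. Non-blocking profiles avoid the problem. Merely demanding a
fair computation on $G_\Sigma$ does not restore the equivalence.

\begin{example}[\textup{(W1)} in both models]
Let $q_0=\{c,a_1,a_2\}$. For $i=1,2$, the environment owns
$s_i:\{a_i\}\to\{b_i\}$, and a single user owns $t_i:\{c\}\to\{c_i\}$ and
$r_i:\{c_i,b_i\}\to\{c,a_i\}$. No deadlock is reachable. The goal is $G\phi$,
with $\phi=(\lnot b_1\lor c_1)\land(\lnot b_2\lor c_2)$.

On the net, let the user propose all its enabled transitions where $\phi$
holds, and rest elsewhere. Once $\phi$ fails, the environment cannot restore
it and can fire only finitely often, so (P1) or (P2) is violated. Hence all
consistent plays satisfy $G\phi$. Firing $(t_1s_1r_1t_2s_2r_2)^\omega$ gives
such a play.

On $G_\Sigma$, a fair computation fires both $s_1$ and $s_2$. To satisfy
$G\phi$ it must then fire both $t_1$ and $t_2$ at $q_0$, the only reachable
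marking where $c\land\phi$ holds. No deterministic profile allows this.
\end{example}

\begin{example}[\textup{(W2)} for all refinements]
The environment owns two independent cycles of places,
$a_0\to a_1\to a_2\to a_0$ and $b_0\to b_1\to b_2\to b_0$. A single user owns
$t:\{c\}\to\{d\}$, and $q_0=\{a_0,b_0,c\}$. Every profile is non-blocking.
Write $[ij]$ for $a_i\land b_j$, and let
\[
\eta=U\bigl(c,\ [20]\lor[02]\lor(d\land\lnot[00])\bigr).
\]
On $G_\Sigma$, the user wins by resting at $q_0$ and choosing $t$ at every
other marking that enables it. If $t$ fires, the goal is met. If it never
fires, then by (F1) the state $q_0$ is left and entered infinitely often,
and it can be entered only from $[20]$ or $[02]$.

On the net, a profile proposing $t$ at $q_0$ loses the plays that begin with
$t$. So suppose the user rests at $q_0$. Take the play
$[00],[11],[11],\dots$, in which $t$ never fires and each step after the
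first goes once round both cycles. It is consistent, since every interval
contains a cut labelled $q_0$. Its refinement
\[
[00],[10],[11],\bigl([21],[01],[11],[12],[10],[11]\bigr)^\omega
\]
violates $\eta$, so no profile wins under (W2).

For the profile that wins on $G_\Sigma$, this refinement postpones the user
forever. The proof in~\cite{ABP21} overlooks that refining a play can
destroy consistency. In Lemma~\ref{l:cover}(b), the walk is steered through
resting cuts for this reason.
\end{example}

\begin{example}[fairness judged on states alone]
Read literally, \cite[Sect.~5.1]{ABP21} counts a constraint as taken when
some move in it \emph{could} have caused the change of state, whether or not
it was played. Let the environment own a cycle of two places, one of them
marked. Let $u_1$ own $\{c\}\to\{d\}$, with $c$ marked and $d$ unmarked, and
let $u_2$ own nothing. On the net the users can force $d$, by (C2).
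On $G_\Sigma$, selecting the environment and $u_2$ alternately would count
as fair, because an idle step of $u_2$ looks like one of $u_1$. So the users
could not force $d$.
\end{example}

Our argument does not address the converse implication for strategies with
memory, left open in~\cite{ABP21}. It uses one and the same deterministic
profile in both models. With memory, a strategy on $G_\Sigma$ may depend on
the order of concurrent events, which a cut does not record.

\end{document}
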